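# How far beyond nonexpansive mappings does the implicit midpoint rule converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implicit midpoint rule (IMR) with constant stepsize is studied for a Lipschitz pseudocontraction $T$ with a fixed point in a Hilbert space. Let $\rho(t)$ be the supremum of the residuals at time $t$ of the solutions of $u'=Tu-u$ that start no farther from that fixed point than the initial guess. Nonexpansive mappings satisfy $\rho(t)=O(t^{-1/2})$. We prove that this bound alone, even along one sequence of times tending to infinity, forces weak convergence of IMR. We then show that the exponent in this statement cannot be lowered. For each stepsize and each $\varepsilon>0$ we construct a $(1+\varepsilon)$-Lipschitz pseudocontraction whose flow converges in norm uniformly on bounded sets, with $\rho(t)\le t^{-1/2}\log^6t$ along a sequence of times, but for which IMR fails to converge weakly. For odd mappings the threshold is exactly $t^{-1/4}$: the rate $O(t^{-1/4})$ gives weak convergence, $o(t^{-1/4})$ gives norm convergence, and neither rate can be relaxed.

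**MSC:** 47J25; 47H20; 34G20; 65J15

**Keywords:** implicit midpoint rule; pseudocontraction; contraction semigroup; weak convergence; counterexample; dispersive estimate

## 1 Introduction

The implicit midpoint rule (IMR) turns a differential equation into an iteration with the same equilibria. For a mapping $T$ of a real Hilbert space $H$, the equilibria of

$$u'=-Au,\qquad A=I-T,\tag{1.1}$$

are the fixed points of $T$, and the rule takes the following form.

**Algorithm** Choose $x_0\in H$ and a stepsize $h>0$, and determine $x_{n+1}$ from

$$x_{n+1}=x_n-hA\Big(\frac{x_n+x_{n+1}}2\Big),\qquad n\ge0.\tag{1.2}$$

Alghamdi, Alghamdi, Shahzad and Xu [1] proved weak convergence when $T$ is nonexpansive and has a fixed point. For $0<h<2$, (1.2) is their Algorithm II with the constant parameter $2h/(2+h)$, which satisfies their conditions (C1) and (C2). Ergodic, viscosity and metric versions followed [2–4].

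The algorithm is well defined whenever $T:H\to H$ is a Lipschitz pseudocontraction, that is, $A$ is Lipschitz and monotone. Then $x_{n+1}=Rx_n$, where $R=2(I+\frac h2A)^{-1}-I$ is nonexpansive, and (1.1) generates a nonexpansive semigroup $S(t)$. A skew operator in the plane shows that both (1.1) and (1.2) may fail to converge. The natural extension of [1] would therefore say that IMR converges whenever the differential equation does.

The linear theory supports this. A linear contraction semigroup tends strongly to zero exactly when the powers of its Cayley transform do [5, Section III.9]; see [6, 7] for extensions and rates. The familiar nonlinear counterexamples address other questions. Those in [8, 9] concern the failure of norm convergence, and that in [10] concerns the explicit Mann scheme.

We show that this extension is false, and we determine how fast the flow must settle to rescue it. For a fixed point $p$ and $b\ge0$, put

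$$\rho(t)=\sup\{\|S(t)x-TS(t)x\|:\|x-p\|\le b\}.\tag{1.3}$$

If $T$ is nonexpansive, a solution of (1.1) satisfies $(\|u-p\|^2)'\le-\|Au\|^2$. Since $\|Au\|$ is nonincreasing, $\rho(t)\le b/\sqrt t$.

Theorem 2.4 shows that $\liminf_{t\to\infty} t^{1/2}\rho(t)<\infty$, with $b=\|x_0-p\|$, already implies weak convergence for every Lipschitz pseudocontraction. This contains the constant-step case of [1]. Our main example, Theorem 3.6, shows that the statement becomes false if the rate is weakened by a factor $\log^6t$. Thus the rate supplied by nonexpansiveness is critical up to logarithms.

For odd mappings the critical rate is $t^{-1/4}$, with no logarithmic gap (Theorems 2.4 and 3.3). The odd examples obey their bounds at all times $t\ge1$. They defeat any prescribed set of stepsizes simultaneously, in a space that is separable if the set is countable.

Several tools are borrowed. The asymptotically affine behavior of nonexpansive dynamics goes back to [11, 12], and the passage to norm convergence for odd mappings to [13]. The examples use a suspension of the Hajian–Kakutani construction [14]. Lemma 3.4 combines a variant of the refined Strichartz estimate of [15], proved here by the bilinear method of [16], with local smoothing in the sense of Kato [17].

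## 2 Convergence analysis

In this section $A$ is monotone and $L$-Lipschitz, $Ap=0$, the sequence $\{x_n\}$ is given by (1.2), and $b=\|x_0-p\|$. We translate so that $p=0$; for odd $T$ we always use the fixed point $0$. The notation $a\lesssim a'$ means that $a$ is at most a constant multiple of $a'$. Set

$$\omega(\theta)=\frac2h\tan\frac\theta2,\qquad\text{so that}\qquad\frac{1-e^{-i\theta}}h=i\omega(\theta)\frac{1+e^{-i\theta}}2.\tag{2.1}$$

We use two standard consequences of monotonicity (see [18] for background). The function $t\mapsto\|AS(t)x\|$ is nonincreasing, and every $C^1$ curve $v$ satisfies

$$\|v(t)-S(t)v(0)\|\le\int_0^t\|v'+Av\|\,ds.\tag{2.2}$$

### 2.1 Properties of the limit orbit

Let $\widehat H\supset H$ be the Hilbert space ultrapower along a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $A$, $R$ and $S(t)$ act on it coordinatewise. Then $A$ remains monotone and $L$-Lipschitz. Its flow is still $S$, because $\|S(t)x-x+tAx\|\le Lt^2\|Ax\|$. The function $\rho$ is unchanged.

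For $k\in\mathbb Z$, let $X_k$ be the class of $(x_{n+k})_n$, and put

$$Y_k=\frac{X_k+X_{k+1}}2,\qquad G_k=\frac{X_k-X_{k+1}}h.$$

Call a real sequence $(a_k)_{k\in\mathbb Z}$ *admissible* if $\sum|a_k|\le1$ and either all $a_k\ge0$ or $T$ is odd.

**Lemma 2.1**

(i) *There is a finite symmetric measure $\mu$ on the circle, independent of $\mathcal U$, with $\langle X_k,X_l\rangle=\int e^{i(k-l)\theta}d\mu$.*

(ii) *If $a$ is admissible, then $R(\sum a_kX_k)=\sum a_kX_{k+1}$ and $A(\sum a_kY_k)=\sum a_kG_k$.*

(iii) *The measure $\mu$ is supported in $[-\theta_*,\theta_*]$, where $\theta_*=2\arctan(hL/2)<\pi$.*

*Proof* Both $\|x_n\|$ and $\|x_{n+k}-x_n\|$ are nonincreasing in $n$. Hence $\langle x_{n+k},x_n\rangle$ converges, and Herglotz's theorem gives (i). In particular, for complex $c\in\ell^1(\mathbb Z)$,

$$\Big\|\sum(\operatorname{Re}c_k)X_k\Big\|^2+\Big\|\sum(\operatorname{Im}c_k)X_k\Big\|^2=\int\Big|\sum c_ke^{-ik\theta}\Big|^2d\mu.\tag{2.3}$$

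By (i), $R$ is isometric on $\{0\}\cup\{X_k\}$, and on $\{0\}\cup\{\pm X_k\}$ if $T$ is odd. Let $Z=\sum\lambda_iZ_i$ be a countable convex combination of these points. Then

$$\begin{aligned}\Big\|RZ-\sum\lambda_iRZ_i\Big\|^2&=\sum\lambda_i\|RZ-RZ_i\|^2-\tfrac12\sum\lambda_i\lambda_j\|RZ_i-RZ_j\|^2\\&\le\sum\lambda_i\|Z-Z_i\|^2-\tfrac12\sum\lambda_i\lambda_j\|Z_i-Z_j\|^2=0.\end{aligned}$$

Together with $A((Z+RZ)/2)=(Z-RZ)/h$, this proves (ii).

Apply (ii) to small multiples of the positive and negative parts of a finitely supported real sequence $a$. This gives $\|\sum a_kG_k\|\le L\|\sum a_kY_k\|$. By (2.3) and the density of trigonometric polynomials, $|1-e^{-i\theta}|/h\le L|1+e^{-i\theta}|/2$ holds $\mu$-almost everywhere, which is (iii). □

Define $d\nu=h^{-2}|1-e^{-i\theta}|^2d\mu$. This is the spectral measure of $\{G_k\}$.

**Lemma 2.2** *If $\nu$ is absolutely continuous, then $\{x_n\}$ converges weakly to a fixed point of $T$.*

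*Proof* The distance from $x_n$ to each fixed point is nonincreasing. By Opial's lemma it suffices to show that every weak cluster point $z$ is fixed. Choose $\mathcal U$ along which $x_n\rightharpoonup z$. Let $P:\widehat H\to H$ be the orthogonal projection, which sends a class to its weak limit, and put $z_k=PX_k$. Thus $z_0=z$.

By (2.3), the means of $X_0,\dots,X_{N-1}$ converge in norm to a vector $\bar X$, and

$$\langle X_k-\bar X,X_l-\bar X\rangle=\gamma(k-l),\qquad\gamma(k)=\int_{\theta\ne0}e^{ik\theta}d\mu.$$

The Riemann–Lebesgue lemma gives $\gamma(k)\to0$ as $|k|\to\infty$.

Lemma 2.1(ii) gives $R\bar X=\bar X$, so $A\bar X=0$. Hence $\langle Aw,w-P\bar X\rangle\ge0$ for all $w\in H$, and continuity of $A$ yields $A(P\bar X)=0$. Move the origin to the fixed point $P\bar X$. This does not change $X_k-\bar X$, and now $z_k=P(X_k-\bar X)$. We claim that $z=0$.

Let $r=\lim\|x_n\|=\|X_k\|$. For $k\ge0$, expanding $\|x_{n+k}-X_k\|^2\le\|x_n-X_0\|^2$ gives

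$$\langle x_{n+k},z_k\rangle\ge\langle x_n,z\rangle-\tfrac12(\|x_n\|^2-r^2).$$

If $z\ne0$, there are indices $n_1<n_2<\cdots$ at which the right side is at least $\|z\|^2/2$. For $N\ge n_m$ we obtain

$$\frac{\|z\|^2}2\le\Big\langle x_N,\frac1m\sum_{j=1}^mz_{N-n_j}\Big\rangle\le\|x_0\|\Big(\frac1{m^2}\sum_{i,j=1}^m\gamma(n_i-n_j)\Big)^{1/2}.$$

The last expression tends to zero as $m\to\infty$, a contradiction. □

### 2.2 Convergence of the algorithm

The next lemma bounds the residual of the flow from below by the oscillation that survives in the algorithm.

**Lemma 2.3** *For all sufficiently large real $N$ and every interval $J$ of length $1/N$,*

$$\nu(J)^{1/2}\lesssim\rho(N)+N^{-1}.$$

*If $T$ is odd, then $\nu(J)^{1/2}\lesssim\rho(N^2)$. The constants do not depend on $N$ or $J$.*

*Proof* We may assume that $J$ contains a point $\theta_0\in[-\theta_*,\theta_*]$. Fix a real $\eta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and define

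$$c_k(s)=\frac1{2\pi}\int\eta(N(\theta-\theta_0))\,e^{i(k\theta-s\omega(\theta))}d\theta.$$

Substitute $\theta=\theta_0+\xi/N$. For $0\le s\le N^2$, the function

$$s[\omega(\theta_0+\xi/N)-\omega(\theta_0)-\omega'(\theta_0)\xi/N]$$

has uniformly bounded first and second derivatives on $|\xi|\le2$. Two integrations by parts therefore give

$$|c_k(s)|\lesssim\frac1N\Big(1+\frac{|k-s\omega'(\theta_0)|}N\Big)^{-2}.\tag{2.4}$$

The curve $c(s)$ is $C^1$ in $\ell^1$, since its Fourier series is the smooth function $\eta(N(\theta-\theta_0))e^{-is\omega(\theta)}$. By (2.1) and (2.3), both $a=\operatorname{Re}c$ and $a=\operatorname{Im}c$ satisfy

$$\sum_k\big(a_k'(s)Y_k+a_k(s)G_k\big)=0.\tag{2.5}$$

At any prescribed time $s_1$, (2.3) also shows that one of these two choices satisfies

$$\Big\|\sum a_k(s_1)G_k\Big\|^2\ge\nu(J)/2.\tag{2.6}$$

Suppose that $T$ is odd, and take $s_1=N^2$. By (2.4), $\delta a(s)$ is admissible on $[0,N^2]$ for a fixed small $\delta>0$. Lemma 2.1(ii) and (2.5) show that $\delta\sum a_k(s)Y_k$ solves (1.1). It starts in the ball of radius $b$, so (2.6) gives the assertion.

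In general, take $s_1=N$ and add a positive profile. Put $B(y)=N/(N^2+y^2)$ and $b_k(s)=B(k-s/h)$. On $[0,N]$ we have $|a_k|\lesssim b_k$ and $\sum b_k\lesssim1$. Hence $\delta b_k+\delta^2a_k$ is admissible for a fixed small $\delta$. For $v=\sum(\delta b_k+\delta^2a_k)Y_k$, Lemma 2.1(ii) and (2.5) give

$$v'+Av=\frac\delta h\sum_k\Big[B(y)-B(y-1)-\frac{B'(y)+B'(y-1)}2\Big]_{y=k-s/h}X_k.$$

Since $|B''|\lesssim N^{-2}B$, this has norm $O(N^{-2})$. By (2.2), $\|Av(N)\|\le\rho(N)+O(N^{-1})$. Moreover,

$$\Big\|\sum b_kG_k\Big\|\lesssim\sum|b_k-b_{k-1}|\lesssim N^{-1}.$$

The assertion now follows from $Av=\sum(\delta b_k+\delta^2a_k)G_k$ and (2.6). □

**Theorem 2.4** *Let $T:H\to H$ be a Lipschitz pseudocontraction with a fixed point $p$. Let $\{x_n\}$ be generated by (1.2) with any constant $h>0$, and define $\rho$ by (1.3) with $b=\|x_0-p\|$.*

(i) *If $\liminf_{t\to\infty}t^{1/2}\rho(t)<\infty$, then $\{x_n\}$ converges weakly to a fixed point.*

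(ii) *If $T$ is odd and $p=0$, it suffices that $\liminf_{t\to\infty}t^{1/4}\rho(t)<\infty$. If this lower limit is zero, the convergence is in norm.*

*Proof* Under either finiteness assumption, Lemma 2.3 gives $\nu(J)\lesssim|J|$ for all intervals whose lengths belong to a certain null sequence. Covering an arbitrary interval by these shows that $\nu$ has a bounded density. Lemma 2.2 applies.

If the lower limit in (ii) is zero, the same covering gives $\nu=0$. Thus $x_{n+k}-x_n\to0$ for each $k$. Since $R$ is odd, $\|x_n+x_{n+k}\|$ is nonincreasing in $n$, with limit $2r$, where $r=\lim\|x_n\|$. The parallelogram law gives $\|x_n-x_{n+k}\|^2\le4(\|x_n\|^2-r^2)$, so the sequence is Cauchy. □

## 3 Counterexamples

Each example has the form $A=K+Q$. The operator $K$ is linear and skew, and $Q$ is a damping term that vanishes on a convex set containing the midpoints of one orbit. That orbit is never damped. The continuous flow moves the frequencies at different relative speeds than the algorithm does, so it leaves the convex set and loses energy.

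### 3.1 The common construction

Choose positive integers with $n_{k+1}\ge4n_k$, and put $r_k=n_k-\sum_{j<k}n_j\ge2n_k/3$. Give $\{0,1\}^{\mathbb N}$ the fair product measure and discard the eventually constant sequences. The odometer changes the first zero digit to one and all preceding digits to zero.

Let $(\Omega,m,\phi_y)$ be the special flow over the odometer with roof $r_k$ above the sequences whose first zero is in position $k$. It preserves the $\sigma$-finite measure $m$. Let $\chi$ be the indicator of the points of height less than $1$, so that $\int\chi\,dm=1$.

On complex $L^2(\Omega)$ write $U_yf=f\circ\phi_{-y}=e^{-iyD}f$, with $D$ self-adjoint. The *spectrum* of a function refers to its spectral measure for $D$, which is symmetric for real functions. For $q\in L^1(\mathbb R)$ put $q*f=\int q(y)U_yf\,dy=\hat q(D)f$. Finally, let

$$M(\tau)=\operatorname*{ess\,sup}_{x\in\Omega}\int_0^\tau\chi(\phi_yx)\,dy,\qquad\tau\ge1.$$

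**Lemma 3.1**

(i) *$M(\tau)\le2^k+1$ for $\tau\le n_{k+1}/2$.*

(ii) *If $f=\psi(D)\chi$ with $\psi$ bounded and Borel, then $\langle U_{n_k}f,f\rangle\to\frac12\|f\|^2$.*

*Proof* Among any $2^k$ consecutive roofs, one has height at least $2n_{k+1}/3$. This proves (i).

The orbit of a base point $\sigma$ meets the base at the times $\sum\epsilon_jn_j$, where $\epsilon\in\{-1,0,1\}^{\mathbb N}$ is finitely supported and $\sigma+\epsilon\in\{0,1\}^{\mathbb N}$ digitwise. Therefore

$$\Gamma(y):=\langle U_y\chi,\chi\rangle=\sum_\epsilon2^{-\sum|\epsilon_j|}\Big(1-\Big|y-\sum\epsilon_jn_j\Big|\Big)_+.$$

For fixed $y$ and large $k$, only terms whose last nonzero digit is $\epsilon_k=1$ contribute to $\Gamma(y+n_k)$. Hence $\Gamma(y+n_k)=\Gamma(y)/2$. This proves the limit in (ii) on the span of the $U_y\chi$, and therefore on its closure, which contains $f$. □

Thus $M(\tau)=O(\sqrt\tau)$ always, and $M$ can be made to grow arbitrarily slowly. We shall also use the simpler model $\Omega=\mathbb R$ with translations and $\chi=1_{[0,1]}$. There $M=1$, but (ii) is unavailable.

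Let $\mathcal A$ be the closed convex hull of $\{U_y\chi:y\in\mathbb R\}$. Each $a\in\mathcal A$ satisfies

$$a\ge0,\qquad\|a\|\le1,\qquad\int a\,dm\le1,\qquad\int_0^\tau a(\phi_yx)\,dy\le M(\tau)\quad\text{a.e.}\tag{3.1}$$

Define $q$ by $\hat q(\theta)=e^{-|\theta|}(1-|\theta|)_+$. As the convolution of the Poisson and Fejér kernels, $q$ is a probability density comparable to $(1+y^2)^{-1}$. Put $q_\ell(y)=\ell^{-1}q(y/\ell)$. For $a\in\mathcal A$ and $\ell\ge1$, (3.1) gives

$$\|q_\ell*a\|_\infty+\|q_\ell*a\|^2+\|1_{[-2/\ell,2/\ell]}(D)a\|^2\lesssim M(\ell)/\ell.\tag{3.2}$$

Indeed, the first bound follows by summing over intervals of length $\ell$, and the second from $\int q_\ell*a\le1$. The third follows by using $q_{\ell/4}\lesssim q_\ell$.

In particular, $0\in\mathcal A$, and $\chi$ has no spectral atom at zero. Since $q_\ell*\chi\ne0$ for every $\ell$, the spectral measure of $\chi$ charges every interval $(0,\theta_1)$.

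Given $h>0$ and $0<\varepsilon\le1$, choose $\theta_1\in(0,\pi)$ with $\omega(\theta_1)\le\varepsilon/2$. Let $H_h$ be the spectral subspace for $(0,\theta_1]$, regarded as a real Hilbert space. On it, $K=i\omega(D)$ is skew and $\|K\|\le\varepsilon/2$.

For a closed convex set $\mathcal C\ni0$, write $d(u)=\operatorname{dist}(u,\mathcal C)$. Let $g$ be nondecreasing and $(\varepsilon/2)$-Lipschitz on $[0,\infty)$, with $g(0)=0$. Set $Q=0$ on $\mathcal C$ and

$$Qu=g(d(u))\frac{u-P_{\mathcal C}u}{d(u)}\quad(u\notin\mathcal C),\qquad T=I-K-Q.\tag{3.3}$$

The mapping $Q$ is the gradient of the convex function $u\mapsto\int_0^{d(u)}g$. It is also the composition of the nonexpansive mapping $I-P_{\mathcal C}$ with an $(\varepsilon/2)$-Lipschitz radial mapping. Thus $A=K+Q$ is monotone and $\varepsilon$-Lipschitz. The projection inequality and variation of constants give

$$\langle Qu,u-z\rangle\ge g(d(u))\,d(u)\qquad(z\in\mathcal C),\tag{3.4}$$

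$$\|S(t)x-e^{-tK}x\|\le\int_0^tg(d(S(s)x))\,ds.\tag{3.5}$$

**Lemma 3.2** *Suppose that $0\ne f=\psi(D)\chi\in H_h$ and that $U_nf\in\mathcal C$ for all $n\ge0$. The IMR sequence for (3.3) starting at $x_0=(I+\frac h2K)f$ does not converge in norm. In the odometer model it does not converge weakly.*

*Proof* Put $x_n=U_nx_0$. By (2.1), $x_{n+1}=(I-\frac h2K)U_nf$. The midpoint is therefore $U_nf$, where $Q$ vanishes, and (1.2) holds.

A weak limit would be fixed by $U_1$, hence zero. Norm convergence is impossible because $\|x_n\|=\|x_0\|>0$. Weak convergence would imply $U_nf\rightharpoonup0$, contrary to Lemma 3.1(ii). □

### 3.2 Odd mappings

**Theorem 3.3** *Let $0<\varepsilon\le1$, let $E\subset(0,\infty)$ be nonempty, and let $\kappa:[1,\infty)\to[1,\infty)$ tend to infinity. There are a Hilbert space, separable if $E$ is countable, and an odd $(1+\varepsilon)$-Lipschitz pseudocontraction on it with the following properties.*

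(i) *For every $b$ there is $C_b$ such that $\|S(t)x\|\le C_b\kappa(t)t^{-1/4}$ whenever $\|x\|\le b$ and $t\ge1$.*

(ii) *For every $h\in E$, some sequence (1.2) does not converge weakly.*

*The same holds with $\kappa=1$ if "weakly" is replaced by "in norm".*

Since $A$ is Lipschitz and $A0=0$, (i) also bounds $\rho$. Both rates in Theorem 2.4(ii) are therefore optimal.

*Proof* Choose the odometer model with $M(1+t)\lesssim\kappa(t)$, or the translation model for the last assertion. For each $h\in E$, choose a real $\psi_h\in C_c^\infty(0,\theta_1)$ with $f_h=\psi_h(D)\chi\ne0$.

Put $\ell=1+|s|$. The convolution kernel of $\psi_h^2e^{-is\omega}$ is $O(\ell^{-1/2})$ by van der Corput's lemma, since $\omega''>0$ on the support. For $|y|$ beyond a large multiple of $\ell$ it is $O(|y|^{-2})$, by integration by parts. Its modulus is thus at most a constant times $\ell^{1/2}q_\ell$. Using (3.2) and $\int\chi=1$, and multiplying $\psi_h$ by a small constant, we obtain

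$$|\langle e^{-sK}U_yf_h,f_h\rangle|\le M(1+|s|)(1+|s|)^{-1/2}\qquad(s,y\in\mathbb R).\tag{3.6}$$

Let $H=\bigoplus_{h\in E}H_h$, with $K$ acting componentwise. Let $\mathcal C$ be the closed convex hull of all $\pm U_yf_h$. Define $T$ by (3.3) with $g(d)=\frac\varepsilon{10}\min(d^5,d)$. It is odd, and Lemma 3.2, applied in each component, gives (ii). By bilinearity, the right side of (3.6) bounds $|\langle e^{-sK}c,c'\rangle|$ for all $c,c'\in\mathcal C$.

Fix $t\ge1$ and write $M=M(1+t)\ge1$. For $0<\tau\le t$, $v\in H$ and $c(s)=P_{\mathcal C}e^{-sK}v$, we have

$$\Big\|\frac1\tau\int_0^\tau e^{sK}c(s)\,ds\Big\|^2\le\frac M{\tau^2}\int_0^\tau\!\!\int_0^\tau|s-s'|^{-1/2}ds\,ds'\le4M\tau^{-1/2}.$$

Consequently,

$$\|v\|\le\frac1\tau\int_0^\tau d(e^{-sK}v)\,ds+2M^{1/2}\tau^{-1/4}.\tag{3.7}$$

Let $u(s)=S(s)x$ with $\|x\|\le b$. Constants may now depend on $b$ and $\varepsilon$, and we may assume that $u(t)\ne0$. At a time $s_0$, put $r=\|u(s_0)\|$ and $\tau=256M^2r^{-4}$, and suppose that $s_0+\tau\le t$. By (3.4),

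$$\Delta:=r^2-\|u(s_0+\tau)\|^2\gtrsim\int_{s_0}^{s_0+\tau}d(u)^6ds.$$

The last term of (3.7) equals $r/2$. Thus (3.5), (3.7) and Hölder's inequality give

$$r\lesssim(\Delta/\tau)^{1/6}+\tau^{1/6}\Delta^{5/6}.$$

It follows that $\Delta\gtrsim M^{-2/5}r^2$, and hence

$$\|u(s_0+\tau)\|^{-4}-r^{-4}\ge2\Delta r^{-6}\gtrsim M^{-12/5}\tau.$$

Concatenate such intervals from time zero until the next would pass $t$. If they cover at least $t/2$, then $\|u(t)\|^{-4}\gtrsim M^{-12/5}t$. Otherwise the next interval has length greater than $t/2$, which gives $\|u(t)\|^{-4}\gtrsim M^{-2}t$. In either case $\|u(t)\|\lesssim Mt^{-1/4}$, proving (i). □

### 3.3 A dispersive estimate

To reach the exponent $1/2$ we shall use the positivity of the functions in $\mathcal A$. This requires recovering the $L^2$ norm of a wave from its local $L^1$ averages. Put $\omega_1(\theta)=\omega(\theta)-\theta/h$. Then $\omega_1'$ and $\omega_1''$ are positive on $(0,\pi)$, and $\omega_1(\theta)=O(\theta^3)$ near zero.

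**Lemma 3.4** *Let $J\subset(0,\pi)$ be a compact interval. There is $c_0>0$ such that the following holds for all sufficiently large $\tau$. Put $\ell=\sqrt\tau$ and*

$$N_pf(x)=\Big(\frac1\ell\int_0^\ell|f(\phi_yx)|^pdy\Big)^{1/p}.$$

*Let $w$ have spectrum in $J$, and put $w(s)=e^{-is\omega_1(D)}w$. If a measurable set $G\subset\Omega$ satisfies $\int_0^\tau1_{\Omega\setminus G}(\phi_yx)\,dy\le c_0\tau$ almost everywhere, then*

$$\|w\|^2\lesssim\frac{\log^2\tau}\tau\int_0^\tau\|1_GN_1w(s)\|^2ds.\tag{3.8}$$

*All constants depend only on $J$ and $h$.*

*Proof* We first show that

$$\int_0^\tau\|N_4w(s)\|^2ds\lesssim\tau\log\tau\,\|w\|^2.\tag{3.9}$$

For an interval $\sigma$ write $w_\sigma=1_\sigma(D)w$. Decompose $J\times J$ into dyadic Whitney squares relative to the diagonal, stopping at side length $1/\ell$. This writes $w(s)^2$ as a sum of products $w_\sigma(s)w_{\sigma'}(s)$. In each pair, the intervals have a common length $\alpha\ge1/\ell$. Either their distance lies in $[\alpha,2\alpha]$, or $\alpha=1/\ell$ and they are equal or adjacent.

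There are $O(\log\tau)$ lengths, and each interval has boundedly many partners. Since $(N_4w)^2=N_2(w^2)$, it suffices to prove that

$$\frac1\tau\int_0^\tau\!\!\int_\Omega N_2\big(w_\sigma(s)w_{\sigma'}(s)\big)\,dm\,ds\lesssim\|w_\sigma\|\|w_{\sigma'}\|.\tag{3.10}$$

If $\alpha=1/\ell$, choose $\theta_0\in\sigma$ and apply

$$\sup_{[0,\ell]}|F|^2\lesssim\ell^{-1}\int_0^\ell|F|^2+\ell\int_0^\ell|F'|^2$$

to $F(y)=e^{-iy\theta_0}w_\sigma(s)(\phi_yx)$. Integration in $x$ gives $\|N_4w_\sigma(s)\|\lesssim\|w_\sigma\|$. The same holds for $\sigma'$, and (3.10) follows from Cauchy–Schwarz.

For a separated pair, choose $\theta_0\in\sigma\cap J$ and put $c=\omega_1'(\theta_0)$. Fix a real Schwartz function $\eta$ with $\eta\ge1$ on $[0,2]$ and $\operatorname{supp}\hat\eta\subset[-\frac14,\frac14]$. Define

$$F_\sigma^x(y,s)=\eta\Big(\frac{y-cs}{\alpha\tau}\Big)\eta\Big(\frac s\tau\Big)w_\sigma(s)(\phi_yx),$$

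and define $F_{\sigma'}^x$ with the same $c$. Invariance of $m$ gives

$$\int_\Omega\|F_\sigma^x\|_{L^2(\mathbb R^2)}^2dm\lesssim\alpha\tau^2\|w_\sigma\|^2.\tag{3.11}$$

By the spectral theorem, for almost every $x$ the Fourier transform of $F_\sigma^x$ is supported where

$$|\xi-\theta|\le\frac1{4\alpha\tau},\qquad|\zeta+\omega_1(\theta)+c(\xi-\theta)|\le\frac1{4\tau}\tag{3.12}$$

for some $\theta\in\bar\sigma\cap J$. On this set, $\xi$ is within $1/(4\ell)\le\alpha/4$ of $\bar\sigma\cap J$, and $|\zeta+\omega_1(\xi)|\lesssim1/\tau$. The same statements hold for $\sigma'$.

Suppose that $(\xi,\zeta)$ lies in the first support and $(\xi_0-\xi,\zeta_0-\zeta)$ in the second. Then

$$|\zeta_0+\omega_1(\xi)+\omega_1(\xi_0-\xi)|\lesssim1/\tau.$$

On the relevant interval, the derivative of this expression in $\xi$ has modulus $\gtrsim\alpha$. Such points $(\xi,\zeta)$ therefore fill an area $O(1/(\alpha\tau^2))$. Cauchy–Schwarz and Plancherel give

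$$\|F_\sigma^xF_{\sigma'}^x\|_2\lesssim(\alpha\tau^2)^{-1/2}\|F_\sigma^x\|_2\|F_{\sigma'}^x\|_2.\tag{3.13}$$

On the left of (3.10), replace $x$ by $\phi_yx$ and average over $y\in[cs,cs+\alpha\tau]$. Since $\ell\le\alpha\tau$, concavity of the square root bounds the result by

$$(\alpha\tau^2)^{-1/2}\int_\Omega\|F_\sigma^xF_{\sigma'}^x\|_2\,dm.$$

Now (3.11) and (3.13) prove (3.10), and hence (3.9).

Next we estimate the contribution of $\Omega\setminus G$. Define $F^x$ as above, using the whole of $w$, with $\alpha=1$ and $c=0$. Since $\omega_1'$ is bounded away from zero on $J$, each section of (3.12) with $\zeta$ fixed has length $O(1/\tau)$. Plancherel in $s$ and Cauchy–Schwarz in $\xi$ yield

$$\operatorname*{ess\,sup}_y\int|F^x(y,s)|^2ds\lesssim\tau^{-1}\|F^x\|_2^2.$$

The function $V=\ell^{-1}\int_0^\ell 1_{\Omega\setminus G}\circ\phi_{-y}\,dy$ satisfies $\int_0^\tau V(\phi_yx)\,dy\le c_0\tau$ almost everywhere. By invariance and (3.11),

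$$\begin{aligned}\int_0^\tau\!\!\int_{\Omega\setminus G}(N_2w(s))^2\,dm\,ds&=\int_0^\tau\!\!\int_\Omega V|w(s)|^2\,dm\,ds\\&\le\frac1\tau\int_\Omega\int_0^\tau V(\phi_yx)\int|F^x(y,s)|^2ds\,dy\,dm\lesssim c_0\tau\|w\|^2.\end{aligned}$$

The corresponding integral over all of $\Omega$ equals $\tau\|w\|^2$. For small $c_0$, at least half of it therefore comes from $G$. Using $(N_2w)^2\le(N_1w)^{2/3}(N_4w)^{4/3}$, we conclude that

$$\frac\tau2\|w\|^2\le\Big(\int_0^\tau\|1_GN_1w(s)\|^2ds\Big)^{1/3}\Big(\int_0^\tau\|N_4w(s)\|^2ds\Big)^{2/3}.$$

Substituting (3.9) gives (3.8). □

### 3.4 General mappings

Fix $h$ and $\varepsilon$, and take $n_k=4^{2^k}$. Then $M(\tau)\lesssim\log\tau$ for $\tau\ge2$. We work in $H=H_h$. Choose $\psi_0\in C_c^\infty(0,\theta_1)$ with $0\le\psi_0\le1$ and $\psi_0(D)\chi\ne0$.

We shall select numbers $\tau_j$ with $\tau_1\ge4/\varepsilon$ and $\tau_{j+1}\ge2\tau_j$. Put $\ell_j=\sqrt{\tau_j}$. Let $\psi_j$ be a smooth function with values in $[0,1]$, equal to $1$ on $[1/\tau_j,1/\ell_j]$ and supported in $[1/(2\tau_j),2/\ell_j]$. We require $2/\ell_j<\min\operatorname{supp}\psi_{j-1}$, so the supports are disjoint. Define $T$ by (3.3) with

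$$\Psi=\sum_{j\ge0}\psi_j,\qquad\mathcal C=\Psi(D)\mathcal A,\qquad g(d)=\sum_{j\ge1}\frac1{\tau_j}\Big(d-\frac1{\ell_j}\Big)_+.\tag{3.14}$$

The set $\mathcal C$ is convex, weakly compact and invariant under every $U_y$. It contains zero and lies in the unit ball.

Fix $j\ge2$, and abbreviate

$$\tau=\tau_j,\qquad\ell=\ell_j,\qquad\Lambda=\log\tau,\qquad\delta=\min\operatorname{supp}\psi_{j-1}.$$

From now on, constants and largeness thresholds may depend on $h$, $\varepsilon$, $j$ and the choices before stage $j$. *They do not depend on $\tau_j$ or on later choices.*

Put $\Pi=1_{[\delta,\theta_1]}(D)$ and $\mathcal C'=\{z\in\mathcal C:\Pi z=0\}$. Every $z\in\mathcal C'$ has spectrum in $(0,2/\ell]$, so

$$\|Kz\|\lesssim\ell^{-1},\qquad\|\omega_1(D)z\|\lesssim\ell^{-3}.\tag{3.15}$$

Write $d_t(v)=\big(t^{-1}\int_0^td(e^{-sK}v)^2ds\big)^{1/2}$.

**Lemma 3.5** *For all sufficiently large $t$ and $\tau$,*

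$$\|v\|\lesssim(\log t)\,d_t(v)+(\log t)^{3/2}t^{-1/4}+\Lambda^{1/2}\tau^{-1/4}\qquad(v\in H),\tag{3.16}$$

$$\operatorname{dist}(v,\mathcal C')\lesssim\Lambda\,d_\tau(v)+\Lambda^{3/2}/\ell\qquad(\|v\|\le1).\tag{3.17}$$

*Proof* Put $v(s)=e^{-is\omega_1(D)}v=U_{-s/h}e^{-sK}v$ and $w=\Pi v$. By invariance of $\mathcal C$, we have $e(s):=d(v(s))=d(e^{-sK}v)$. Choose $a_s\in\mathcal A$ with $\|v(s)-\Psi(D)a_s\|=e(s)$.

The function $w(s)$ lies within $e(s)$ of $\psi(D)a_s$, where $\psi=\psi_0+\dots+\psi_{j-1}$. The convolution kernel of $\psi$ is a fixed Schwartz function. Its modulus, averaged over an interval of length $\sqrt t$, is at most a constant times $q_{\sqrt t}$. Since $a_s\ge0$, it follows that

$$\|1_GN_1w(s)\|\lesssim\|1_G(q_{\sqrt t}*a_s)\|+e(s)\tag{3.18}$$

for every measurable $G$, where $N_1$ is taken at scale $\sqrt t$.

Lemma 3.4 with $G=\Omega$, together with (3.2) and (3.18), bounds $\|w\|$ by the first two terms of (3.16). For every $s$, (3.2) also gives

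$$\|v-w\|=\|(I-\Pi)v(s)\|\lesssim e(s)+(\Lambda/\ell)^{1/2}.$$

Averaging in $s$ proves (3.16).

For (3.17), take $t=\tau$ and choose $s_0\in[0,\tau]$ with $e(s_0)\le d_\tau(v)$. Put $\beta=q_\ell*a_{s_0}\in\mathcal A$. We claim that

$$\|q_\ell*a_s-\beta\|\lesssim e(s)+e(s_0)+\Lambda^{1/2}/\ell,\qquad0\le s\le\tau.\tag{3.19}$$

The function on the left is real and has spectrum in $[-1/\ell,1/\ell]$. Its component in $[-1/\tau,1/\tau]$ has norm $O(\Lambda^{1/2}/\ell)$ by (3.2). By symmetry, it remains to consider $[1/\tau,1/\ell]$. On that interval $\Psi=1$, so the component of $a_s-a_{s_0}$ differs from that of $v(s)-v(s_0)$ by at most $e(s)+e(s_0)$. The latter component has norm $O(\tau\ell^{-3})=O(1/\ell)$. This proves (3.19).

Let $G=\{\beta\le M(\tau)/(c_0\tau)\}$. By (3.1), this set satisfies the hypothesis of Lemma 3.4, and $\|1_G\beta\|^2\lesssim\Lambda/\tau$. Thus (3.8), (3.18) and (3.19) give

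$$\|w\|\lesssim\Lambda\,d_\tau(v)+\Lambda^{3/2}/\ell.$$

Finally, put $c=\Psi(D)a_{s_0}$ and $z=q_{1/\delta}*c\in\mathcal C'$. Since $1-\hat q(\theta/\delta)=O(1/\ell)$ on $(0,2/\ell]$,

$$\|c-z\|\le\|\Pi c\|+O(1/\ell)\le\|w\|+e(s_0)+O(1/\ell).$$

By (3.15),

$$\|v-z\|=\|v(s_0)-e^{-is_0\omega_1(D)}z\|\le e(s_0)+\|c-z\|+O(1/\ell).$$

These three estimates prove (3.17). □

**Theorem 3.6** *Let $h>0$ and $0<\varepsilon\le1$. On a separable Hilbert space there is a $(1+\varepsilon)$-Lipschitz pseudocontraction $T$, with $0$ as its only fixed point, such that:*

(i) *$S(t)x\to0$ in norm, uniformly for $x$ in bounded sets;*

(ii) *for some sequence $t_j\to\infty$,*

$$\sup_{\|x\|\le j}\|S(t_j)x-TS(t_j)x\|\le\frac{\log^6t_j}{\sqrt{t_j}}\qquad(j\ge2);$$

(iii) *some sequence (1.2) with stepsize $h$ does not converge weakly.*

*Proof* Use (3.14). Lemma 3.2, with $f=\Psi(D)\chi$, gives (iii). Fix any permitted $\tau_1$. We show that a sufficiently large $\tau=\tau_j$ secures the estimates at stage $j$, whatever the later choices are.

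Let $u(t)=S(t)x$ with $\|x\|\le j$. The $j$th term of $g$ gives

$$2g(d)d\ge\tau^{-1}(d^2-\tau^{-1}).\tag{3.20}$$

*Step 1: entering a small ball.* By (3.16), we can fix $t_*$ independently of $\tau$ so that, for large $\tau$, the inequality $\|v\|\ge1/\ell_{j-1}$ implies $d_{t_*}(v)\gtrsim1$. If $\|u(s_0)\|\ge1/\ell_{j-1}$, then (3.5) and $g(d)\le d$ consequently give

$$\int_{s_0}^{s_0+t_*}d(u)^2ds\gtrsim1.$$

By (3.4) and (3.20), $\|u\|^2$ decreases on this interval by at least a constant times $1/\tau$, provided $\tau$ is large. Hence $\|u\|\le1/\ell_{j-1}$ after time $O(\tau)$. From then on the terms of $g$ with index less than $j$ vanish along $u$, so $g(d(u))\le2d(u)/\tau$.

*Step 2: approaching $\mathcal C'$.* Consider a subsequent interval $[s_0,s_0+\tau]$. Let $r$ and $r_+$ be the distances from $u$ to $\mathcal C'$ at its left and right endpoints, and put

$$\Delta^2=\frac1\tau\int_{s_0}^{s_0+\tau}d(u)^2ds.$$

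By (3.5), $d_\tau(u(s_0))\le3\Delta$. Thus (3.17) gives

$$r\lesssim\Lambda\Delta+\Lambda^{3/2}/\ell.\tag{3.21}$$

Let $z(s)=U_{s/h}P_{\mathcal C'}u(s_0)\in\mathcal C'$. By (3.15), $\|z'+Kz\|=\|\omega_1(D)z\|\lesssim\ell^{-3}$. For $F(s)=\|u(s_0+s)-z(s)\|$, skewness of $K$ and (3.4) yield

$$(F^2)'\le-2g(d(u))\,d(u)+O(\ell^{-3})F.$$

It follows first that $F\le r+O(1/\ell)$ on $[0,\tau]$, and then, by (3.20), that

$$r_+^2\le r^2-\Delta^2+O(r/\ell+1/\ell^2).$$

Suppose that $r\ge\Lambda^3/\ell$ and that $\tau$ is large. Then (3.21) gives $\Delta^2\gtrsim r^2\Lambda^{-2}$, whereas the error term is $O(r^2\Lambda^{-3})$. Therefore $r_+^2\le(1-c\Lambda^{-2})r^2$ for a constant $c>0$.

At the end of Step 1 the distance to $\mathcal C'$ is at most $1$. Within $O(\Lambda^3)$ further intervals, there is thus a time at which $\|u-z\|\le\Lambda^3/\ell$ for some $z\in\mathcal C'$. Since $Az=Kz$, (3.15) gives $\|Au\|\lesssim\Lambda^3/\ell$ at that time. The residual is nonincreasing, so this bound persists.

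*Step 3: choosing $\tau_j$.* The time used is $O(\tau\Lambda^3)$, which is less than $t_j:=\tau\Lambda^4$ for large $\tau$. Hence

$$\|u(t_j)\|\le1/\ell_{j-1},\qquad\|Au(t_j)\|\lesssim\Lambda^5t_j^{-1/2}.$$

Choose $\tau_j$ so large that $\Lambda$ also exceeds the last implied constant. Doing this successively for all $j\ge2$ proves (ii). Since $\|u\|$ is nonincreasing and $\ell_{j-1}\to\infty$, it also proves (i), and (i) implies uniqueness of the fixed point. □

**Remark 3.7** Theorem 3.6 shows that the exponent $1/2$ in Theorem 2.4(i) is optimal. Its rate, like the hypothesis of that theorem, concerns a sequence of times. If a power bound is instead required at all large times, our results place the critical exponent for general mappings in $[1/4,1/2]$ without determining it. They also leave open the logarithmic gap and the extension of Theorem 2.4 to variable stepsizes.

## References

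1. Alghamdi, MA, Alghamdi, MA, Shahzad, N, Xu, HK: The implicit midpoint rule for nonexpansive mappings. Fixed Point Theory Appl. **2014**, 96 (2014)
2. Xu, HK, Alghamdi, MA, Shahzad, N: Ergodicity of the implicit midpoint rule for nonexpansive mappings. J. Inequal. Appl. **2015**, 4 (2015)
3. Xu, HK, Alghamdi, MA, Shahzad, N: The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 41 (2015)
4. Fukhar-ud-din, H, Khan, AR: The implicit midpoint rule for nonexpansive mappings in 2-uniformly convex hyperbolic spaces. Arab J. Math. Sci. **26**, 95-105 (2019)
5. Sz.-Nagy, B, Foiaş, C: Harmonic Analysis of Operators on Hilbert Space. North-Holland, Amsterdam (1970)
6. Guo, BZ, Zwart, H: On the relation between stability of continuous- and discrete-time evolution equations via the Cayley transform. Integral Equ. Oper. Theory **54**, 349-383 (2006)
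7. Wakaiki, M: Decay rate of $\exp(A^{-1}t)A^{-1}$ on a Hilbert space and the Crank-Nicolson scheme with smooth initial data. arXiv:2204.03170
8. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
9. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491
10. Chidume, CE, Mutangadura, SA: An example on the Mann iteration method for Lipschitz pseudocontractions. Proc. Am. Math. Soc. **129**, 2359-2363 (2001)
11. Dafermos, CM, Slemrod, M: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97-106 (1973)
12. Bruck, RE: On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set. Isr. J. Math. **29**, 1-16 (1978)
13. Baillon, JB, Bruck, RE, Reich, S: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houst. J. Math. **4**, 1-9 (1978)
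14. Hajian, A, Kakutani, S: Example of an ergodic measure preserving transformation on an infinite measure space. In: Contributions to Ergodic Theory and Probability. Lecture Notes in Mathematics, vol. 160, pp. 45-52. Springer, Berlin (1970)
15. Du, X, Guth, L, Li, X: A sharp Schrödinger maximal estimate in $\mathbb R^2$. Ann. Math. **186**, 607-640 (2017)
16. Tao, T, Vargas, A, Vega, L: A bilinear approach to the restriction and Kakeya conjectures. J. Am. Math. Soc. **11**, 967-1000 (1998)
17. Kato, T: On the Cauchy problem for the (generalized) Korteweg-de Vries equation. In: Studies in Applied Mathematics. Adv. Math. Suppl. Stud., vol. 8, pp. 93-128. Academic Press, New York (1983)
18. Peypouquet, J, Sorin, S: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113-1163 (2010); arXiv:0905.1270
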